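\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\URE}{\operatorname{URE}}
\newcommand{\eURE}{\operatorname{eURE}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
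\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bUpsilon}{\boldsymbol{\Upsilon}}
\newcommand{\tO}{\widehat{\btau}_{\mathcal{O},m}}
\newcommand{\tR}{\widehat{\btau}_{\mathcal{R},m}}
\newcommand{\ts}[1]{\widetilde{\btau}_m^{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\title{\bf A Short Proof of the Optimal Shrinkage Formula\\
for Integrating Observational and Randomized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the estimation of many treatment effects when all of them
are studied observationally and only some are randomized. The main theorem of
\citet{liu2026} gives the shrinkage factor that minimizes an estimate of
weighted quadratic risk in this setting, together with the minimum value. We
prove the theorem, including the validity of the risk estimate, by factoring a
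difference of squares, computing one covariance, and completing a square. The
proof uses no normality, Stein's lemma, diagonalization, or differentiation.
It applies to all distributions with finite second moments, allows singular
covariance matrices, and bounds the effect of the remainder in the bias model.
\end{abstract}

\section{Introduction}\label{sec:intro}

An advertising platform has observational data on every campaign it runs, but
can afford a randomized controlled trial (RCT) for only a few.
\citet{liu2026} use those few to fit a regression model for the observational
bias, and subtract a fraction of the fitted bias from every observational
estimate. Their Theorem~3.1 determines the fraction by minimizing an empirical
unbiased risk estimator (eURE).

We ask \textbf{how little is needed to prove this theorem}. Nearly all the
work lies in deriving the risk estimator. The original argument approximates
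the de-biased estimator by a Gaussian vector, and diagonalizes its covariance
and the loss matrix simultaneously. It then applies a risk formula of
\citet{rosenman2020}, which rests on \citet{strawderman2003} and
\citet{stein1981}. Finally, it uses Stein's lemma again to turn the resulting
derivatives into a covariance, and returns to the original coordinates. We
reach that covariance in one step.

The combination of unbiased and biased estimators has a long history
\citep[e.g.,][]{green1991}. Weights of the present form for correlated
estimators appear in \citet{judge2004} and, for a scalar parameter, in
\citet[equation~(7)]{oberst2023}. The risk identity that we prove is an
instance of the covariance penalty of \citet{mallows1973} and
\citet{efron2004}, to whom we owe the idea of comparing a loss with an
observable squared residual. The closest result is the correlation-aware risk
estimate of \citet[Appendix~A]{li2025}, which is its scalar version. Those
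authors also point out that linear shrinkage rules need only two moments. We
claim none of these ideas as new, and we use none of these results in our
proof.

Our contribution is a shorter argument. The usual elementary derivation
\citep[see][equations~(5) and~(7)]{oberst2023} expands the risk into two
variances, a covariance, and a squared bias. It then expands the mean squared
distance between the two estimators and matches terms to eliminate the unknown
bias. We subtract and factor before averaging, so that a single expectation is
evaluated and the squared bias never appears. Section~\ref{sec:setup} gives
the setting, Section~\ref{sec:method} states the results, and
Section~\ref{sec:discussion} discusses their scope. Proofs are in the
Appendix.

\section{Background}\label{sec:setup}

\subsection{Notation and assumptions}\label{sec:notation}

Let $\btau^*\in\mathbb{R}^J$ collect the effects of $J$ interventions. For a
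symmetric positive definite matrix $\bD$, write
$\langle\bx,\by\rangle=\bx^\T\bD\by$ and $\|\bx\|^2=\langle\bx,\bx\rangle$.
The loss of an estimator $\widehat{\btau}$ is
$\|\widehat{\btau}-\btau^*\|^2$, and its risk is the expected loss. For random
vectors, $\Cov(\bx,\by)=\E\{(\bx-\E\bx)(\by-\E\by)^\T\}$.

Row $j$ of the matrix $\bPsi\in\mathbb{R}^{J\times p_v}$ holds the features of
intervention $j$. Let $\overline{\bS}_m$ be the set of interventions
randomized by round $m$, and let $\bP_m$ be the diagonal matrix with ones at
those indices and zeros elsewhere. As in the theorem of \citet{liu2026}, we
regard $\bPsi$ and $\overline{\bS}_m$ as fixed, with $\bPsi^\T\bP_m\bPsi$
invertible.

The data supply an observational estimator $\tO$ and an RCT estimator $\tR$,
whose entries outside $\overline{\bS}_m$ we set to zero. Their means follow
the model
\begin{equation}\label{eq:model}
 \E\tO=\btau^*+\bPsi\btheta^*+\brho_m,\qquad \E\tR=\bP_m\btau^*,
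\end{equation}
where $\btheta^*$ is unknown and $\brho_m$ is a remainder. Beyond this, we
assume only that the two estimators are uncorrelated, with finite covariance
matrices $\bGamma_m$ and $\bUpsilon_m$. The original risk calculation uses
these same properties. In addition, it drops $\brho_m$ and treats the
de-biased estimator as Gaussian with invertible covariance.

\subsection{De-biased estimation of intervention effects}\label{sec:debias}

Let $\widehat{\btheta}_m$ be the least squares coefficient in the regression
of $\tO-\tR$ on $\bPsi$ over the rows in $\overline{\bS}_m$. The fitted bias
is
\[
 \bPsi\widehat{\btheta}_m=\bH_m(\tO-\tR),\qquad
 \bH_m=\bPsi(\bPsi^\T\bP_m\bPsi)^{-1}\bPsi^\T\bP_m ,
\]
and the fully de-biased estimator is
\begin{equation}\label{eq:Z}
 \bZ_m=\tO-\bPsi\widehat{\btheta}_m=(\bI-\bH_m)\tO+\bH_m\tR .
\end{equation}
Since $\bH_m\bPsi=\bPsi$ and $\bH_m\bP_m=\bH_m$, model \eqref{eq:model} gives
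\begin{equation}\label{eq:mean}
 \E\bZ_m=\btau^*+\br_m,\qquad \br_m:=(\bI-\bH_m)\brho_m .
\end{equation}
Since the two terms on the right of \eqref{eq:Z} are uncorrelated,
\begin{equation}\label{eq:cov}
\begin{aligned}
 \Cov(\tO,\bZ_m)&=\bGamma_m(\bI-\bH_m)^\T,\\
 \bSigma_m:=\Cov(\bZ_m,\bZ_m)
 &=(\bI-\bH_m)\bGamma_m(\bI-\bH_m)^\T+\bH_m\bUpsilon_m\bH_m^\T .
\end{aligned}
\end{equation}

\section{Proposed approach}\label{sec:method}

\subsection{Optimal shrinkage factor $\widehat{\lambda}_m$}

The shrinkage estimators under study are
\begin{equation}\label{eq:family}
 \ts{\lambda}=\bZ_m+\lambda\bPsi\widehat{\btheta}_m
 =(1-\lambda)\bZ_m+\lambda\tO,\qquad\lambda\in\mathbb{R}.
\end{equation}
Write $\mathfrak{R}_m(\lambda)$ for the risk of $\ts{\lambda}$, and put
$q_m=\|\bPsi\widehat{\btheta}_m\|^2$. Our only tool is that, for every
$\bmu\in\mathbb{R}^J$,
\begin{equation}\label{eq:key}
 \|\ts{\lambda}-\bmu\|^2-\lambda^2q_m
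 =\langle\bZ_m-\bmu,\ \ts{2\lambda}-\bmu\rangle .
\end{equation}
This is $\|\bx\|^2-\|\by\|^2=\langle\bx-\by,\bx+\by\rangle$ with
$\bx=\ts{\lambda}-\bmu$ and $\by=\lambda\bPsi\widehat{\btheta}_m$.

Define the risk estimator
\begin{equation}\label{eq:ure}
\begin{aligned}
 \URE_m(\lambda)&=\tr(\bD\bSigma_m)-2\lambda c_m+\lambda^2q_m,\\
 c_m&=\tr\{-\bD\bGamma_m(\bI-\bH_m)^\T+\bD\bSigma_m\}.
\end{aligned}
\end{equation}
Substituting any estimates $\widehat{\bGamma}_m$ and $\widehat{\bUpsilon}_m$
in \eqref{eq:cov} and \eqref{eq:ure} defines $\widehat{\bSigma}_m$,
$\widehat{c}_m$, and $\eURE_m(\lambda)$. The last of these is the criterion of
\citet{liu2026}, whose minimizer they call the optimal shrinkage factor.
Part~(i) below justifies the criterion, and part~(ii) is the statement of
their Theorem~3.1.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setup}, the following hold.
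\begin{enumerate}
\item[(i)] For each fixed $\lambda\in\mathbb{R}$,
\[
 \E\{\URE_m(\lambda)\}=\E\|\ts{\lambda}-\btau^*-\br_m\|^2 .
\]
Thus $\URE_m(\lambda)$ is unbiased for $\mathfrak{R}_m(\lambda)$ when
$\brho_m=\mathbf{0}$, and in general
\begin{equation}\label{eq:rem}
 \Bigl|\sqrt{\E\{\URE_m(\lambda)\}}-\sqrt{\mathfrak{R}_m(\lambda)}\Bigr|
 \le\|\br_m\| .
\end{equation}
\item[(ii)] If $\bPsi\widehat{\btheta}_m\neq\mathbf{0}$, the unique minimizer
of $\eURE_m$ on $\mathbb{R}$ is
\[
 \widehat{\lambda}_m=
 \frac{\tr\{-\bD\widehat{\bGamma}_m(\bI-\bH_m)^\T+\bD\widehat{\bSigma}_m\}}
      {(\bPsi\widehat{\btheta}_m)^\T\bD\bPsi\widehat{\btheta}_m},
\]
and the minimum value is
\[
 \eURE_m(\widehat{\lambda}_m)=\tr(\bD\widehat{\bSigma}_m)-
 \frac{\bigl[\tr\{-\bD\widehat{\bGamma}_m(\bI-\bH_m)^\T
       +\bD\widehat{\bSigma}_m\}\bigr]^2}
      {(\bPsi\widehat{\btheta}_m)^\T\bD\bPsi\widehat{\btheta}_m}.
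\]
\end{enumerate}
\end{thm}

The condition in (ii) only makes the denominators nonzero. When it fails, all
the estimators \eqref{eq:family} coincide. The proof also shows that the
minimizer over $[0,1]$ is the point of that interval nearest to
$\widehat{\lambda}_m$. When $\bH_m=\bI$, the factor becomes
$\tr(\bD\widehat{\bUpsilon}_m)/\|\tO-\tR\|^2$, as in \citet{rosenman2020}.

\citet{liu2026} assume $\brho_m=o(\overline{N}_m^{-1/2})$, where
$\overline{N}_m$ is the cumulative observational sample size. Because $\bH_m$
takes only finitely many values, the error in \eqref{eq:rem} is then
$o(\overline{N}_m^{-1/2})$, uniformly in $\lambda$.

\subsection{Asymptotic variances}

\citet{liu2026} introduce the covariances as asymptotic variances, and compute
the risk as though the Gaussian limit held exactly. That calculation is the
Gaussian case of Theorem~\ref{thm:main}, so their theorem needs nothing
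further. As a supplement, we show that \eqref{eq:key} also gives the
approximation a precise meaning, even if the estimators have no finite moments.

In this subsection we keep the definitions of Section~\ref{sec:setup}, drop
its assumptions on means and covariances, and allow $\overline{\bS}_m$ to be
random. Let $a_m>0$ be normalizing constants. In the original setting,
$a_m^{-2}$ is the sum of the reciprocals of the two cumulative sample sizes.

\begin{prop}\label{prop:asy}
Suppose that
\[
 (\bu_m,\bv_m):=a_m\bigl(\tO-\btau^*-\bPsi\btheta^*,\ \tR-\bP_m\btau^*\bigr)
 \overset{d}{\to}(\bu,\bv),
\]
where $\bu$ and $\bv$ are uncorrelated with mean zero and covariances
$\bGamma$ and $\bUpsilon$. Suppose also that
$(a_m^2\widehat{\bGamma}_m,a_m^2\widehat{\bUpsilon}_m,\bH_m)
\overset{p}{\to}(\bGamma,\bUpsilon,\bH)$ with $\bH$ nonrandom. Put
$\ell_m=\langle\bZ_m-\btau^*,\bPsi\btheta^*\rangle$. Then, for each fixed
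$\lambda$, both
\[
 a_m\ell_m\qquad\text{and}\qquad
 a_m^2\bigl\{\|\ts{\lambda}-\btau^*\|^2-\eURE_m(\lambda)-2\lambda\ell_m\bigr\}
\]
converge in distribution to random variables with mean zero.
\end{prop}

The loss therefore differs from the eURE by the linear term $2\lambda\ell_m$
and a second-order term, and each has a centered limit at its own scale.

\section{Discussion}\label{sec:discussion}

Identity \eqref{eq:key} replaces the Gaussian approximation, the simultaneous
diagonalization, and both uses of Stein's lemma in the original proof.
Compared with the elementary derivations cited in Section~\ref{sec:intro}, the
saving is more modest: one expectation takes the place of two bias--variance
expansions.

Avoiding derivatives also avoids a difficulty. A Stein formula for
$Z+g(Z,Y)$ that differentiates in $Z$ with $Y$ held fixed can fail when $Y$
and $Z$ are dependent, as $\tO$ and $\bZ_m$ generally are. For example, take
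$Y=Z\sim N(0,1)$ and $g(z,y)=y-z$. The risk is $1$, whereas
$1+\E(g^2+2\,\partial g/\partial z)=-1$. Lemma~3.1 of \citet{liu2026} therefore
needs a further hypothesis, such as independence. Their final formula is
unaffected, because they convert the derivative term back into a covariance.

Two limits are shared with the original theorem. First, unbiasedness refers to
the true covariances, and passes to the eURE when their estimates are
unbiased. Second, it refers to a fixed $\lambda$. The minimized criterion need
not be unbiased for the risk of the estimator tuned with
$\widehat{\lambda}_m$, as \citet{rosenman2020} note in their setting. We have
not addressed the separate results of \citet{liu2026} on Thompson sampling.

\begin{thebibliography}{10}

\bibitem[Efron(2004)]{efron2004}
\textsc{Efron, B.} (2004).
The estimation of prediction error: covariance penalties and cross-validation.
\textit{Journal of the American Statistical Association} \textbf{99}, 619--632.

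\bibitem[Green \& Strawderman(1991)]{green1991}
\textsc{Green, E.~J.} \& \textsc{Strawderman, W.~E.} (1991).
A James--Stein type estimator for combining unbiased and possibly biased
estimators.
\textit{Journal of the American Statistical Association} \textbf{86},
1001--1006.

\bibitem[Judge \& Mittelhammer(2004)]{judge2004}
\textsc{Judge, G.~G.} \& \textsc{Mittelhammer, R.~C.} (2004).
A semiparametric basis for combining estimation problems under quadratic loss.
\textit{Journal of the American Statistical Association} \textbf{99}, 479--487.

\bibitem[Li \& Ignatiadis(2025)]{li2025}
\textsc{Li, S.} \& \textsc{Ignatiadis, N.} (2025).
Prediction-powered adaptive shrinkage estimation.
In \textit{International Conference on Machine Learning}. arXiv:2502.14166.

\bibitem[Liu et~al.(2026)]{liu2026}
\textsc{Liu, Y.-C.}, \textsc{Volfovsky, A.}, \textsc{Schnaidt, G.},
\textsc{Garib, C.} \& \textsc{Laber, E.} (2026).
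Optimal data integration and adaptive sampling for efficient treatment effect
estimation. \textit{arXiv preprint arXiv:2603.29110}.

\bibitem[Mallows(1973)]{mallows1973}
\textsc{Mallows, C.~L.} (1973).
Some comments on $C_p$. \textit{Technometrics} \textbf{15}, 661--675.

\bibitem[Oberst et~al.(2023)]{oberst2023}
\textsc{Oberst, M.}, \textsc{D'Amour, A.}, \textsc{Chen, M.},
\textsc{Wang, Y.}, \textsc{Sontag, D.} \& \textsc{Yadlowsky, S.} (2023).
Understanding the risks and rewards of combining unbiased and possibly biased
estimators, with applications to causal inference.
\textit{arXiv preprint arXiv:2205.10467}, version of May 2023.

\bibitem[Rosenman et~al.(2020)]{rosenman2020}
\textsc{Rosenman, E.}, \textsc{Basse, G.}, \textsc{Owen, A.} \&
\textsc{Baiocchi, M.} (2020).
Combining observational and experimental datasets using shrinkage estimators.
\textit{arXiv preprint arXiv:2002.06708}.

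\bibitem[Stein(1981)]{stein1981}
\textsc{Stein, C.~M.} (1981).
Estimation of the mean of a multivariate normal distribution.
\textit{The Annals of Statistics} \textbf{9}, 1135--1151.

\bibitem[Strawderman(2003)]{strawderman2003}
\textsc{Strawderman, W.~E.} (2003).
On minimax estimation of a normal mean vector for general quadratic loss.
\textit{IMS Lecture Notes--Monograph Series} \textbf{42}, 3--14.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of Theorem and Proposition}

\subsection*{Proof of Theorem~\ref{thm:main}}

(i) Take expectations in \eqref{eq:key} with $\bmu=\E\bZ_m$. The factor
$\bZ_m-\bmu$ has mean zero and $\langle\bx,\by\rangle=\tr(\bD\by\bx^\T)$, so by
\eqref{eq:family} and \eqref{eq:cov},
\begin{align*}
 \E\bigl(\|\ts{\lambda}-\bmu\|^2-\lambda^2q_m\bigr)
 &=\tr\{\bD\Cov(\ts{2\lambda},\bZ_m)\}\\
 &=(1-2\lambda)\tr(\bD\bSigma_m)+2\lambda\tr\{\bD\bGamma_m(\bI-\bH_m)^\T\}\\
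 &=\tr(\bD\bSigma_m)-2\lambda c_m .
\end{align*}
Since $\bmu=\btau^*+\br_m$ by \eqref{eq:mean}, this is the asserted identity.
The bound \eqref{eq:rem} is then the triangle inequality for the norm
$(\E\|\cdot\|^2)^{1/2}$.

\medskip\noindent
(ii) Here $q_m>0$, and both claims can be read from
\[
 \eURE_m(\lambda)=\tr(\bD\widehat{\bSigma}_m)-\frac{\widehat{c}_m^{\,2}}{q_m}
 +q_m\Bigl(\lambda-\frac{\widehat{c}_m}{q_m}\Bigr)^2 . \tag*{$\square$}
\]

\subsection*{Proof of Proposition~\ref{prop:asy}}

By \eqref{eq:Z}, the relations $\bH_m\bPsi=\bPsi$ and $\bH_m\bP_m=\bH_m$, and
Slutsky's theorem,
\[
 \be_m:=a_m(\bZ_m-\btau^*)=(\bI-\bH_m)\bu_m+\bH_m\bv_m
 \overset{d}{\to}\be:=(\bI-\bH)\bu+\bH\bv ,
\]
jointly with $\bu_m$. Hence
$a_m\ell_m\overset{d}{\to}\langle\be,\bPsi\btheta^*\rangle$, which has mean
zero. Next, \eqref{eq:family} gives
\[
 \ts{2\lambda}-\btau^*
 =a_m^{-1}\{(1-2\lambda)\be_m+2\lambda\bu_m\}+2\lambda\bPsi\btheta^* .
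\]
By \eqref{eq:key} with $\bmu=\btau^*$, the second quantity in the proposition
therefore equals
\[
 \langle\be_m,(1-2\lambda)\be_m+2\lambda\bu_m\rangle
 -a_m^2\tr\bigl[\bD\{(1-2\lambda)\widehat{\bSigma}_m
 +2\lambda\widehat{\bGamma}_m(\bI-\bH_m)^\T\}\bigr].
\]
The first term converges in distribution to
$W=\langle\be,(1-2\lambda)\be+2\lambda\bu\rangle$. Because $\bu$ and $\bv$ are
uncorrelated, $a_m^2\widehat{\bSigma}_m\overset{p}{\to}\Cov(\be,\be)$ and
$a_m^2\widehat{\bGamma}_m(\bI-\bH_m)^\T\overset{p}{\to}\Cov(\bu,\be)$. The
subtracted term thus converges in probability to $\E W$, and the difference
converges in distribution to $W-\E W$. \hfill$\square$

\end{document}
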